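\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{ex}{Example}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cset}{\mathcal M}
\newcommand{\extp}{\mathcal E}
\newcommand{\lpr}{\underline P}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Conditional lower bounds for computing the error of finitely specified coherent lower previsions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coherent lower prevision known on finitely many gambles usually has many coherent extensions. The largest Euclidean distance between two of them is the maximal error of the specification. \v Skulj gave an upper bound for this error that is computed from pairs of extreme points of the credal set. We ask how far the accuracy and the running time of his method can be improved.

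On $s\ge3$ states his bound exceeds the error by a factor of at most $s-1$, and this factor is sharp. For $n$ rational assessments on a large fixed number $s$ of states, and assuming the Exponential Time Hypothesis, we find the best exponent of the running time up to an absolute constant factor. It is of order $s$ for an estimate within a factor $2^n$, of order $sb$ for an estimate within $1+n^{-b}$, where $1\le b\le s$, and of order $s^2$ for the exact value. Under this hypothesis, finding the exact error is thus much harder than listing all extreme points.
\end{abstract}

\section{Introduction}

\emph{Coherent lower previsions} \cite{walley} describe uncertainty by lower bounds on the expectations of random variables, called \emph{gambles}. Equivalently, they describe it by a closed convex set of probability distributions, the \emph{credal set}. In applications the bounds are elicited or calculated for only finitely many gambles, and the remaining values are supplied by the \emph{natural extension}. The intended model may however be any other coherent extension. The largest distance $\Delta$ between two extensions measures what may have been lost.

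\v Skulj \cite{skulj} studied this quantity for the Euclidean norm on a sample space with $s$ elements. He bounded it by a number $d_{\max}$, defined through \emph{normed distances} between extreme points of the credal set, and gave an algorithm that solves a quadratic program for each relevant pair of extreme points. The algorithm becomes slow as $s$ grows, and he proposed the search for faster ones. It is equally natural to ask whether a method of comparable cost could deliver $\Delta$ itself.

We first show that $d_{\max}\le(s-1)\Delta$, and that for $s\ge3$ no smaller constant works. Our main result concerns all deterministic algorithms. Let the input consist of $n$ rational assessments of total length $L$, and let $s$ be fixed and sufficiently large. If the Exponential Time Hypothesis (ETH) holds, the best running times are the following, with absolute constants in the exponents.
\begin{center}
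\begin{tabular}{ll}
\toprule
Required accuracy for $\Delta$ & Running time\\
\midrule
within a factor $2^n$ & $L^{\Theta(s)}$\\
within a factor $1+n^{-b}$, where $1\le b\le s$ & $L^{\Theta(sb)}$\\
exact & $L^{\Theta(s^2)}$\\
\bottomrule
\end{tabular}
\end{center}
The algorithm of \cite{skulj} takes time $L^{O(s)}$. Under ETH its exponent therefore has the optimal order even among extremely crude estimates, while an exact method needs an exponent that is quadratic in $s$. When $s$ is allowed to grow, we also show that estimating $\Delta$ within $2^{s^{1-\varepsilon}}$ is NP-hard for lower probabilities specified on events with at most three elements.

We know of no published complexity lower bound for $\Delta$. The closest results concern other quantities attached to polytopes. Freund and Orlin \cite{fo} proved that it is coNP-complete to decide whether a polytope given by inequalities lies in the convex hull of given points, and Tiwary \cite{tiwary} proved hardness results for projections. Knauer, K\"onig and Werner \cite{kkw} for norm maximization, and K\"onig \cite{koenig} for the Hausdorff distance, proved hardness with the dimension as a parameter. They represent each variable of a combinatorial problem by a vertex of a polygon, using one plane per variable. Our proof of the first line of the table adapts these ideas.

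Norm maximization and the Hausdorff distance can both be handled by listing extreme points, so their exponents are at most linear in the dimension. To go further we store order $s$ variables in each of order $s$ planes. Reading one plane takes order $s$ auxiliary dimensions, but different faces of a credal set can use the same auxiliary dimensions. Polytopes with few facets and very many vertices in a planar projection are well known \cite{az,btn}, also with the vertices on a parabola \cite{bdhm}. The idea of storing many digits in one real variable appears in bilevel programming \cite{sc}. We need polygons in which each digit can be restricted separately, and we construct them directly.

Section~\ref{s-not} fixes the notation. Section~\ref{s-geo} contains the geometric constructions, which are applied in Section~\ref{s-low} to obtain the lower bounds. Matching algorithms follow in Section~\ref{s-alg}, and Section~\ref{s-con} discusses what remains open.

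\section{Notation and basic results}\label{s-not}

\subsubsection*{Gambles and credal sets}
The sample space has $s\ge 2$ elements. Gambles and linear previsions are vectors in $\RR^s$, with $P(f)=P\cdot f$, and all norms are Euclidean. We write $[q]=\{1,\dots,q\}$.

Let $\lpr$ be a lower prevision on a set $\mathcal K$ of $n\ge1$ gambles. Its credal set $\cset$ consists of the probability vectors $P$ with $P(f)\ge\lpr(f)$ for all $f\in\mathcal K$. We always assume \emph{coherence}, which means that every face
\[
\cset_f=\{P\in\cset\colon P(f)=\lpr(f)\},\qquad f\in\mathcal K,
\]
is non-empty. The sets of extreme points of $\cset$ and $\cset_f$ are $\extp$ and $\extp_f$. The natural extension is $\underline E(h)=\min_{P\in\cset}P(h)$, and the \emph{normal cone} at $E\in\extp$ is $N(E)=\{h\colon E(h)=\underline E(h)\}$. In all our constructions the assessments imply that probabilities are non-negative, so the convention on indicator gambles adopted in \cite{skulj} adds nothing to them.

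\subsubsection*{The maximal error}
The \emph{maximal error} $\Delta$ is the largest value of $|\lpr_1(h)-\lpr_2(h)|$, where $\|h\|\le1$ and $\lpr_1,\lpr_2$ are coherent extensions of $\lpr$ to all gambles. Put
\[
\err(h)=\min_{f\in\mathcal K}\max_{P\in\cset_f}P(h)-\underline E(h).
\]
The next statement is essentially contained in \cite[Section 4.2]{skulj}.

\begin{prop}\label{p-basic}
We have
\begin{equation}\label{e-basic}
\Delta=\max_{\|h\|\le1}\err(h)=\max\,\dist\bigl(E,\conv\{P_f\colon f\in\mathcal K\}\bigr),
\end{equation}
where the last maximum is over $E\in\cset$ and all choices of $P_f\in\cset_f$. It is attained with $E\in\extp$ and $P_f\in\extp_f$.
\end{prop}
\begin{proof}
The credal sets of the extensions are the closed convex subsets of $\cset$ that meet every $\cset_f$. The smallest value of an extension at $h$ is thus $\underline E(h)$. The largest is $\min_f\max_{P\in\cset_f}P(h)$, attained by the convex hull of one maximizer from each face. This gives the first equality.

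Next, $\err(h)$ is the maximum of $\min_f(P_f-E)\cdot h$ over $E$ and $(P_f)$, and extreme points suffice. Maximizing this expression first over $\|h\|\le1$ gives the distance in \eqref{e-basic}.
\end{proof}

The \emph{normed distance} from $E\in\extp$ to $P\in\cset$ and the bound of \cite{skulj} are
\[
d_E(E,P)=\max_{h\in N(E),\ \|h\|\le1}(P-E)\cdot h,\qquad
d_{\max}=\max_{E\in\extp}\min_{f\in\mathcal K}\max_{P\in\extp_f}d_E(E,P).
\]
Every gamble lies in some $N(E)$, whence $\Delta\le d_{\max}$.

\subsubsection*{Algorithms and constraint problems}
The input is a list of rational gambles with their rational lower previsions, and $L$ is its binary length. Algorithms are deterministic. To \emph{estimate $\Delta$ within a factor $\rho$} is to return a number in $[\Delta,\rho\Delta]$, which may be given by its square. When $s$ is fixed, constant factors in running times may depend on $s$. Constants in exponents never do.

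A \emph{constraint problem} has $K$ variables with values in $[q]$, where $q\ge2$, and a list of \emph{forbidden pairs}. Each of these consists of two distinct variables and a value for each. A \emph{solution} is an assignment that contains no forbidden pair. Solvability is NP-hard for $q=3$, because it includes graph 3-colouring.

ETH asserts that for some $\varepsilon>0$ satisfiability of 3-CNF formulas in $N$ variables cannot be decided in time $O(2^{\varepsilon N})$. By \cite{ipz} it implies that for some $\kappa>0$ the 3-colourability of graphs with $N$ vertices cannot be decided in time $O(3^{\kappa N})$. We use the following standard consequence (compare \cite{chkx}).

\begin{prop}\label{p-eth}
Assume ETH. For every fixed $K\ge\max\{2,3/\kappa\}$, solvability of constraint problems with $K$ variables cannot be decided in time $O(q^{\kappa K})$.
\end{prop}
\begin{proof}
Divide the vertices of a graph into $K$ groups of size $\lceil N/K\rceil$, adding isolated vertices if needed. Each group is a variable whose values are its $q=3^{\lceil N/K\rceil}$ colourings. Forbid two values if together they contain a monochromatic edge. This takes time $O(q^3)$, and $q^3\le q^{\kappa K}=O(3^{\kappa N})$.
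\end{proof}

\section{Credal sets with prescribed faces}\label{s-geo}

\subsection{Polytopes given as projections}
A \emph{description} of a polytope $F\subseteq\RR^m$ is a system $A(x,z)\ge0$, with $A$ a rational affine map, whose solution set is non-empty and bounded and projects onto $F$ under $(x,z)\mapsto x$. We call the coordinates of $x$ \emph{visible} and those of $z$ \emph{hidden}. An equation counts as two inequalities.

Let $A^\lambda$ be the map $A$ with its constant term multiplied by $\lambda$. For $\lambda\ge0$ the solution set of $A^\lambda\ge0$ is $\lambda$ times that of $A\ge0$. For $\lambda=0$ this follows from boundedness. Hence, if $A_1$ and $A_2$ describe $F_1$ and $F_2$, then
\begin{equation}\label{e-balas}
x=x_1+x_2,\quad A_1^{\lambda}(x_1,z_1)\ge0,\quad A_2^{1-\lambda}(x_2,z_2)\ge0,\quad 0\le\lambda\le1
\end{equation}
describes $\conv(F_1\cup F_2)$. This construction is due to Balas \cite{balas}.

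\subsection{From projections to credal sets}
Let $F_0\subseteq\RR^m$ be a polytope and let $F_1,\dots,F_T\subseteq F_0$ be polytopes, which we call \emph{tests}. In analogy with \eqref{e-basic}, put
\begin{equation}\label{e-gamma}
\Gamma=\max_{\|h\|\le1}\Bigl(\min_{1\le j\le T}\max_{x\in F_j}h\cdot x-\min_{x\in F_0}h\cdot x\Bigr).
\end{equation}
We now approximate $\Gamma$ by the maximal error of a lower prevision. The point is that the number of states does not depend on the number of tests.

\begin{prop}\label{p-real}
Let $F_0,\dots,F_T$ be given by descriptions with at most $r$ hidden coordinates each and $\ell$ inequalities in total, and let $F_1$ be a single point. Let $s\ge4(m+2r+3)$ and $n\ge3(\ell+s)$, and let $\eta>0$ be rational. In time polynomial in $n$ and the length of these data, we can construct a rational $\gamma>0$ and a coherent lower prevision with $s$ states and $n$ gambles such that
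\[
|\Delta/\gamma-\Gamma|\le\eta .
\]
\end{prop}
\begin{proof}
A translation does not change $\Gamma$, so assume $F_1=\{0\}$. Let $A_j$ describe $F_j$.

\emph{Step 1: the tests become faces.} Compute a bound $\rho$ on the absolute values of all coordinates in all the solution sets. Compute also a bound $R$ on the absolute values of all components of all $A_j$, for arguments with coordinates in $[-\rho,\rho]$. Put $\psi_j=w-2jt+j^2$. Let $\mathcal N$ be the polytope of all $(x,z_0,z,t,w)$ satisfying
\begin{gather*}
A_0(x,z_0)\ge0,\qquad z\in[-\rho,\rho]^r,\qquad 0\le t\le T,\qquad 0\le w\le T^2,\\
\psi_j\ge0\quad\text{and}\quad A_j(x,z)+R\psi_j\mathbf 1\ge0\qquad(1\le j\le T),
\end{gather*}
where $\mathbf 1$ is the vector of ones. All tests share the vector $z$, each using as many of its coordinates as it needs.

At $(t,w)=(i,i^2)$ we have $\psi_j=(i-j)^2$, so the constraints with $j\ne i$ hold automatically. Taking $i=0$ shows that $\mathcal N$ projects onto $F_0$. Taking $i=j$ shows that the projection of the face $\{\psi_j=0\}$ contains $F_j$. It equals $F_j$, because $A_j\ge0$ on this face.

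\emph{Step 2: coherence.} Multiply the constant term of every inequality above by a new hidden coordinate $\lambda$, and add $0\le\lambda\le1$. This defines the pyramid $\mathcal N'$ with base $\mathcal N\times\{1\}$ and apex $0$, which again projects onto $F_0$. The inequality $\lambda\le1$ is tight on the base, and all the others are tight at the apex. So each defines a face whose projection contains $F_1$.

For each $j$ append the valid inequality
\[
(w-2jt+j^2\lambda)+(1-\lambda)\ge0 .
\]
Its face is the part of the base where $\psi_j=0$, which projects onto $F_j$. We now have a list of inequalities defining $\mathcal N'$, all of them attained. Each test is the projection of a listed face, and the projection of every other listed face contains $F_1$. Replacing the tests in \eqref{e-gamma} by the projections of all listed faces therefore leaves $\Gamma$ unchanged.

\emph{Step 3: flattening.} Scale the hidden coordinates so that the hidden part of each point of $\mathcal N'$ has norm at most $\eta/2$. A linear functional of norm at most $1$ then changes by at most $\eta/2$ when the hidden part is dropped. Hence the value of \eqref{e-gamma} for $\mathcal N'$ and its listed faces is within $\eta$ of $\Gamma$.

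\emph{Step 4: embedding.} Points $y$ of $\mathcal N'$ have at most $s/4$ coordinates. The map $Jy=\frac12(y,y,-y,-y,0,\dots,0)\in\RR^s$ is an isometry, and its values have coordinate sum zero. Let $U$ be the uniform distribution, and choose $\gamma>0$ so that $\cset=U+\gamma J\mathcal N'$ consists of positive vectors.

Replace each listed inequality $a\cdot y\ge\beta$ by the assessment $\lpr(Ja)=\gamma\beta$. Add at most $2s$ assessments that confine $P-U$ to the range of $J$. The face of each of these is all of $\cset$. The assessments define $\cset$ and are all attained, so they are coherent. There are at most $\ell+2T+2r+6+2s\le n$ of them, and we add constant gambles to reach $n$. Since $J^{\mathsf T}$ maps the unit ball onto the unit ball, Proposition~\ref{p-basic} shows that $\Delta$ is $\gamma$ times the value in Step~3.
\end{proof}

\subsection{Polygons that store words}
Fix $q\ge2$ and put $B=6q$. We encode a word $a=(a_1,\dots,a_p)\in[q]^p$ by the number
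\[
\xi(a)=3\sum_{l=1}^p a_lB^{-l}.
\]
For $p\ge1$ it lies in $[3/B,2/3]$, and different words of length $p$ give numbers at least $3B^{-p}$ apart. Let $D=D_1\times\dots\times D_p$, where the sets $D_l\subseteq[q]$ are non-empty. We construct a polygon that touches a parabola exactly at the codes of the words in $D$.

\begin{prop}\label{p-parabola}
There is a polytope $\Pi_D\subseteq[0,1]^2$ with the following properties.
\begin{enumerate}[(i)]
\item It contains $(\xi(a),\xi(a)^2)$ for every $a\in D$.
\item If $(x,y)\in\Pi_D$, then $y\ge x^2$, and $(x-\xi(a))^2\le3p\,(y-x^2)$ for some $a\in D$.
\item It has a description with $O(p)$ hidden coordinates, which can be found in time polynomial in $p$ and $q$.
\end{enumerate}
\end{prop}
\begin{proof}
We use induction on $p$, starting from $\{(0,0)\}$ for the empty word. Let $\Pi'$ be the polytope for $D'=D_2\times\dots\times D_p$, and let
\[
G=\conv\{(\alpha,\alpha^2,\tau,\alpha\tau)\colon\alpha\in D_1,\ \tau\in\{0,1\}\}\subseteq\RR^4 .
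\]
Define $\Pi_D$ as the set of points
\begin{equation}\label{e-rec}
x=\frac{3g_1+x'}{B},\qquad y=\frac{9g_2+6g_4+y'}{B^2},
\end{equation}
where $g\in G$, $(x',y')\in\Pi'$ and $g_3=x'$. These points lie in $[0,1]^2$, because $3q+1\le B$. The polytope $G$ is the hull of at most $2q$ points in dimension four, so inequalities for it can be found in polynomial time. Each step adds six hidden coordinates. This proves (iii).

For (i), let $a=(a_1,a')$. Take $x'=\xi(a')$, $y'=x'^2$ and $g=(a_1,a_1^2,x',a_1x')$, which lies in $G$. Then \eqref{e-rec} gives $x=\xi(a)$ and $y=x^2$.

For (ii), write $g=\EE(\alpha,\alpha^2,\tau,\alpha\tau)$ for a random pair $(\alpha,\tau)\in D_1\times\{0,1\}$, and let $(\tilde\alpha,\tilde\tau)$ be an independent copy. Since $\alpha-\tilde\alpha$ is an integer,
\[
|\Cov(\alpha,\tau)|=\tfrac12\bigl|\EE(\alpha-\tilde\alpha)(\tau-\tilde\tau)\bigr|\le\tfrac12\EE(\alpha-\tilde\alpha)^2=\Var\alpha .
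\]
Using $\EE\tau=x'$, we obtain
\begin{equation}\label{e-var}
\begin{split}
B^2(y-x^2)&=9\Var\alpha+6\Cov(\alpha,\tau)+(y'-x'^2)\\
&\ge3\Var\alpha+(y'-x'^2)\ \ge\ 0 .
\end{split}
\end{equation}
Choose $a_1\in D_1$ with $(a_1-\EE\alpha)^2\le\Var\alpha$, and choose $a'\in D'$ for $(x',y')$ by induction. For $a=(a_1,a')$ the Cauchy--Schwarz inequality gives
\begin{align*}
B\,|x-\xi(a)|&\le3\sqrt{\Var\alpha}+\sqrt{3(p-1)(y'-x'^2)}\\
&\le\sqrt{3p}\,\sqrt{3\Var\alpha+(y'-x'^2)} .
\end{align*}
Together with \eqref{e-var} this proves (ii).
\end{proof}

To make use of the Euclidean norm we pass from the parabola to the unit circle. Put
\[
\Phi(x,y)=\frac{(2x,\,1-y)}{1+y},\qquad \omega(a)=\Phi\bigl(\xi(a),\xi(a)^2\bigr).
\]

\begin{cor}\label{c-circle}
Let $p\ge1$. The points $\omega(a)$, $a\in[q]^p$, are unit vectors with both coordinates at least $1/B$, and any two of them are at least $3B^{-p}$ apart. The set $C_D=\Phi(\Pi_D)$ is a polytope in the non-negative quarter of the unit disc, with a description as in Proposition~\ref{p-parabola}(iii). It contains $\omega(a)$ for all $a\in D$, and for every $u\in C_D$ there is $a\in D$ with
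\begin{equation}\label{e-near}
\|u-\omega(a)\|\le17\sqrt{p\,(1-\|u\|^2)} .
\end{equation}
\end{cor}
\begin{proof}
Direct calculation gives
\[
1-\|\Phi(x,y)\|^2=\frac{4(y-x^2)}{(1+y)^2}
\]
and
\[
\|\Phi(\xi,\xi^2)-\Phi(\zeta,\zeta^2)\|=\frac{2|\xi-\zeta|}{\sqrt{(1+\xi^2)(1+\zeta^2)}} .
\]
With the range and the spacing of the numbers $\xi(a)$, these identities give the claims about $\omega(a)$ and about the position of $C_D$.

Let $A$ describe $\Pi_D$. Substituting $\lambda=1/(1+y)$ and $(X,Y,Z)=\lambda(x,y,z)$ shows that $C_D$ is described by
\[
u=(2X,\lambda-Y),\quad A^\lambda(X,Y,Z)\ge0,\quad\lambda+Y=1,\quad\tfrac12\le\lambda\le1 .
\]

Finally, let $u=\Phi(x,y)$ and $\sigma=y-x^2$, so that $0\le\sigma\le1-\|u\|^2\le 1$. Take $\xi=\xi(a)$ from Proposition~\ref{p-parabola}(ii). On $[0,1]^2$ the two partial derivatives of $\Phi$ have norms at most $2$ and $3$, and $|y-\xi^2|\le\sigma+2|x-\xi|$. Hence
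\[
\|u-\omega(a)\|\le8|x-\xi|+3\sigma\le8\sqrt{3p\sigma}+3\sqrt\sigma\le17\sqrt{p\sigma}.\qedhere
\]
\end{proof}

\section{Lower bounds}\label{s-low}

\subsection{The accuracy of the normed distance bound}
The bound $d_{\max}$ allows a different gamble $h$ for each face, whereas $\Delta$ requires one gamble for all faces. We determine the price of this relaxation.

\begin{prop}\label{p-ratio}
For every coherent lower prevision on a finite set of gambles, $d_{\max}\le(s-1)\Delta$.
\end{prop}
\begin{proof}
Let $d_{\max}>0$ be attained at $E$. For each $f$ choose $P_f\in\extp_f$ with $d_E(E,P_f)\ge d_{\max}$, and let $Q$ be the point of $\conv\{P_f\}$ nearest to $E$. As $E$ is extreme and differs from all $P_f$, we have $Q\ne E$.

The point $Q$ is a convex combination of those $P_f$ that lie in the hyperplane through $Q$ orthogonal to $Q-E$. These are probability vectors, so they span an affine space of dimension at most $s-2$. By Carath\'eodory's theorem $s-1$ of them suffice, and one of these, say $P_g$, has weight at least $1/(s-1)$.

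Take $h\in N(E)$ with $\|h\|\le1$ and $(P_g-E)\cdot h\ge d_{\max}$. All the numbers $(P_f-E)\cdot h$ are non-negative. Proposition~\ref{p-basic} now gives
\[
\Delta\ge\|Q-E\|\ge(Q-E)\cdot h\ge d_{\max}/(s-1).\qedhere
\]
\end{proof}

\begin{ex}\label{ex-sharp}
The constant $s-1$ is optimal for every $s\ge3$. In the interior of the probability simplex take a regular simplex with vertices $P_1,\dots,P_{s-1}$, centre $O$ and inradius $r$. Let $\cset$ be the pyramid over it with apex $E$ at a small height $t$ above $O$. Let $\mathcal K$ consist of the inner normals of the facets and, for each $i$, a gamble minimized only at $P_i$. Assess each gamble by its minimum over $\cset$.

The credal set of every extension contains the base. The base itself meets all faces $\cset_f$, since each contains some $P_i$. Hence $\Delta=t$.

The inner unit normal $h_i$ of the facet opposite to $P_i$ lies in $N(E)$, and $(P_j-E)\cdot h_i=0$ for $j\ne i$. Therefore
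\[
d_E(E,P_i)\ge(P_i-E)\cdot h_i=(s-1)\,(O-E)\cdot h_i=(s-1)\frac{rt}{\sqrt{r^2+t^2}} .
\]
Every $\cset_f$ contains some $P_i$, so the right-hand side is a lower bound for $d_{\max}$. Thus $d_{\max}/\Delta\to s-1$ as $t\to0$.
\end{ex}

\subsection{Rough estimates}
The first reduction separates a zero value of $\Gamma$ from a positive one.

\begin{prop}\label{p-rough}
From a constraint problem with $k$ variables we can construct, in time polynomial in $k$ and $q$, a polytope $F_0$ and one-point tests, all described with $O(k)$ visible and hidden coordinates, such that $\Gamma\ge1/(9kq^4)$ if the problem has a solution and $\Gamma=0$ otherwise.
\end{prop}
\begin{proof}
The visible coordinates are $x_1,\dots,x_k\in\RR^3$ and $\beta\in\RR$. Put $\mu(a)=(1,a,a^2)$ and $\theta(\alpha)=(\alpha^2,-2\alpha,1)$, so that $\theta(\alpha)\cdot\mu(a)=(a-\alpha)^2$. Let $H$ be the polytope defined by $x_i\in\conv\mu([q])$ for all $i$, by $0\le\beta\le1$, and by
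\[
\beta\le\theta(\alpha)\cdot x_i+\theta(\alpha')\cdot x_j
\]
whenever the values $\alpha,\alpha'$ of the variables $i,j$ form a forbidden pair.

Let $V_i$ consist of the points with $x_j=0$ for $j\ne i$ and
\[
x_i=\tfrac k2\bigl(\mu(a)+\mu(a')\bigr),\qquad a,a'\in[q],
\]
where $\beta=0$ if $a=a'$, and $\beta\in\{0,kq^2\}$ otherwise. The tests are the points of $V=\bigcup_iV_i$. Put $W=\conv V$ and $F_0=\conv(H\cup W)$. Then $\Gamma=\max_{y\in F_0}\dist(y,W)$.

Each $\conv V_i$ involves only the four coordinates $(x_i,\beta)$, so inequalities $A_i\ge0$ for it can be found in polynomial time. The system
\[
A_i^{\lambda_i}(x_i,\beta_i)\ge0,\quad\lambda_i\ge0\quad(i\in[k]),\qquad \textstyle\sum_i\lambda_i=1,\qquad\beta=\sum_i\beta_i
\]
describes $W$ with $2k$ hidden coordinates. Then \eqref{e-balas} describes $F_0$ as required.

Suppose that $(\alpha_1,\dots,\alpha_k)$ is a solution. Then $y=(\mu(\alpha_1),\dots,\mu(\alpha_k),1)$ lies in $H$. The functional $2q^2\sum_i\theta(\alpha_i)\cdot x_i-\beta$ equals $-1$ at $y$. It is non-negative on $V$, because one of two distinct values $a,a'$ differs from $\alpha_i$. Its norm is at most $9kq^4$, so $\dist(y,W)\ge1/(9kq^4)$.

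Suppose that there is no solution, and let $(x,\beta)\in H$. Write $x_i=\EE\mu(a_i)$ for a random value $a_i$. Let $a_i'$ be an independent copy, let $\pi_i=\Pr(a_i\ne a_i')$, and let $\alpha_i$ be a most probable value of $a_i$. Then $\Pr(a_i\ne\alpha_i)\le\pi_i$, so $\theta(\alpha_i)\cdot x_i\le q^2\pi_i$. The assignment $(\alpha_i)$ contains a forbidden pair, whence
\[
0\le\beta\le\beta^*,\qquad\text{where }\beta^*=q^2\textstyle\sum_i\pi_i .
\]
Choose $i$ uniformly at random and take a point of $V_i$ belonging to $(a_i,a_i')$. Its mean is $(x,0)$ if we always use the lowest available last coordinate, and $(x,\beta^*)$ if we always use the highest. Thus $(x,\beta)\in W$. It follows that $F_0=W$ and $\Gamma=0$.
\end{proof}

At the cost of more states, the same instances can be expressed by lower probabilities.

\begin{cor}\label{c-events}
Let $0<\varepsilon<1$ be fixed and let $s$ be part of the input. It is NP-hard to estimate $\Delta$ within a factor $2^{s^{1-\varepsilon}}$, even for coherent lower probabilities specified on a family of events with at most three elements each.
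\end{cor}
\begin{proof}
Apply Steps 1 and 2 of the proof of Proposition~\ref{p-real} to the instance of Proposition~\ref{p-rough} with $q=3$. We obtain $\mathcal N'$ and a list of inequalities $a\cdot y\ge\beta$, in which we may take the vectors $a$ to be integral and non-zero.

Build a sequence of linear forms $z_1,z_2,\dots$ in $y$ that starts with the coordinates and contains all the forms $a\cdot y$. Each further member must have the shape $\pm z_i$ or $\pm z_i\pm z_j$, with $i\ne j$ earlier indices. A form is doubled by copying it and adding the copy, so binary expansion gives such a sequence of polynomial length. Then append forms that double each visible coordinate $N$ times.

For each form take two states $i^+,i^-$, and map $y$ to $P(i^\pm)=1/s\pm\gamma z_i(y)$, with $\gamma>0$ so small that these numbers are positive on $\mathcal N'$. The image of $\mathcal N'$ is defined by the following assessments.
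\begin{itemize}
\item Each pair $\{i^+,i^-\}$ has lower probability $2/s$. This forces equality for all pairs.
\item A relation such as $z_l=z_i-z_j$ is imposed by lower probability $3/s$ for both $\{i^+,j^-,l^-\}$ and $\{i^-,j^+,l^+\}$. Other signs, and relations with two terms, are treated likewise.
\item Each listed inequality becomes a lower probability of a single state.
\end{itemize}
All are attained, and the faces of the first two kinds are the whole credal set.

If there is no solution, the hull of any choice of points from the listed faces projects onto $W=F_0$. Every point of $\mathcal N'$ then shares its visible part with a point of that hull, and the appended forms agree at these two points. By Proposition~\ref{p-basic}, $\Delta\le\gamma R$ for a computable number $R$ that has polynomial length and does not depend on $N$.

If there is a solution, choose in each listed face a point that projects into $V$. This gives $\Delta\ge\gamma2^N/(9kq^4)$. As $s$ grows linearly in $N$, a polynomially large $N$ makes the ratio of the two bounds exceed $2^{s^{1-\varepsilon}}$.
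\end{proof}

\subsection{Precise estimates}
The second reduction places $kp$ variables in $O(k+p)$ dimensions.

\begin{prop}\label{p-fine}
Let $B=6q$ and $\delta=B^{-2p}/(648kp)$. From a constraint problem with $kp$ variables we can construct, in time polynomial in $k$, $p$ and $q$, a polytope $F_0$ and tests, the first of which is a point. All are described with $O(k+p)$ visible and hidden coordinates. We have $\sqrt k\,\Gamma\ge1$ if the problem has a solution, and $\sqrt k\,\Gamma<1-\delta$ otherwise.
\end{prop}
\begin{proof}
Index the variables by $(i,l)\in[k]\times[p]$, so that an assignment is a list of words $a^1,\dots,a^k\in[q]^p$. Regard $\RR^{2k}$ as a sum of $k$ coordinate planes. Let $C(i)$ be the polygon $C_{[q]^p}$ of Corollary~\ref{c-circle}, placed in the $i$th plane. Let $C(i,l,\alpha)$ be the polygon $C_D$ in the same plane, where $D$ is the set of words whose $l$th letter is not $\alpha$.

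Put $F_0=\conv\{0,Be_1,\dots,Be_{2k}\}$, where the $e_j$ are the standard unit vectors. The tests are
\begin{enumerate}[(a)]
\item the points $Be_1,\dots,Be_{2k}$;
\item the polygons $C(1),\dots,C(k)$;
\item the sets $\conv\bigl(C(i,l,\alpha)\cup C(i',l',\alpha')\bigr)$, one for each forbidden pair of values $\alpha,\alpha'$ of variables $(i,l),(i',l')$.
\end{enumerate}
They lie in $F_0$. Corollary~\ref{c-circle} and \eqref{e-balas} provide the descriptions.

Suppose that $a^1,\dots,a^k$ is a solution, and take the unit vector
\[
h=k^{-1/2}\bigl(\omega(a^1),\dots,\omega(a^k)\bigr).
\]
Its minimum over $F_0$ is $0$. Its value at each test (a) is at least $k^{-1/2}$, because the coordinates of $\omega(a^i)$ are at least $1/B$. Each test (b) or (c) contains, for some $i$, the point $\omega(a^i)$ of the $i$th plane, where $h$ takes the value $k^{-1/2}$. Thus $\sqrt k\,\Gamma\ge1$.

Conversely, suppose that $\sqrt k\,\Gamma\ge1-\delta$, and let $h$ attain \eqref{e-gamma}. The minimum of $h$ over $F_0$ is not attained at any $Be_j$, since these points are tests and $\Gamma>0$. So this minimum is $0$. Write $g=\sqrt k\,h=(g_1,\dots,g_k)$ with $g_i\in\RR^2$. Then every test contains a point $u$ with $g\cdot u\ge1-\delta$.

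The tests (b) give $\|g_i\|\ge1-\delta$ for all $i$. Since $\sum_i\|g_i\|^2\le k$, it follows that $\|g_i\|^2\le1+2(k-1)\delta$. Now let $u$ be a point of any polygon $C_D$ with $g_i\cdot u\ge1-\delta$. Then
\[
\|g_i-u\|^2+(1-\|u\|^2)=\|g_i\|^2-2g_i\cdot u+1\le2k\delta .
\]
Both terms on the left are non-negative. By \eqref{e-near}, some $a\in D$ therefore satisfies
\begin{equation}\label{e-decode}
\|g_i-\omega(a)\|\le\sqrt{2k\delta}+17\sqrt{2kp\delta}\le18\sqrt{2kp\delta}=B^{-p}.
\end{equation}
The points $\omega(a)$ are at least $3B^{-p}$ apart, so at most one word in $[q]^p$ satisfies \eqref{e-decode}. The test $C(i)$ shows that there is one, and we call it $a^i$.

Consider a forbidden pair. The maximum of $g$ over its test (c) is attained on one of the two polygons, say on $C(i,l,\alpha)$. By \eqref{e-decode} and uniqueness, the $l$th letter of $a^i$ is not $\alpha$. Hence $a^1,\dots,a^k$ contains no forbidden pair and is a solution.
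\end{proof}

\subsection{The main result}

\begin{thm}\label{t-main}
Assume ETH. There are absolute constants $c>0$ and $s_0$ such that the following holds for every fixed $s\ge s_0$. For rational coherent lower previsions on $s$ states, with $n$ gambles and input length $L$, no deterministic algorithm
\begin{enumerate}[(i)]
\item estimates $\Delta$ within a factor $2^n$ in time $O(L^{cs})$;
\item estimates $\Delta$ within a factor $1+n^{-b}$ in time $O(L^{csb})$, for any integer $b$ with $1\le b\le s$;
\item computes $\Delta$ exactly in time $O(L^{cs^2})$.
\end{enumerate}
\end{thm}
\begin{proof}
Choose an absolute integer $C\ge3$ such that Proposition~\ref{p-real} needs at most $Ck$ states for the instances of Proposition~\ref{p-rough}, and at most $C\max\{k,p\}$ states for those of Proposition~\ref{p-fine}. Put $k=\lfloor s/C\rfloor$. We apply Proposition~\ref{p-real} with the given $s$ and with $n=3(\ell+s)+q$.

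For (i), take a constraint problem with $K=k$ variables and use Proposition~\ref{p-rough}. Put $\Gamma_0=1/(9kq^4)$ and $\eta=2^{-n-2}\Gamma_0$. An estimate within $2^n$ is at most $\gamma\Gamma_0/4$ if there is no solution, and at least $3\gamma\Gamma_0/4$ if there is one. So it decides the problem. The same reduction serves for (ii) when $b<C$, since $1+n^{-b}\le2^n$.

For (ii) with $b\ge C$, put $p=\lfloor b/C\rfloor$. Take a constraint problem with $K=kp$ variables, and use Proposition~\ref{p-fine} with $\eta=\delta/(4k)$. Then $\sqrt k\,\Delta/\gamma$ is at least $1-\delta/4$ if there is a solution, and at most $1-3\delta/4$ otherwise. As $k$ and $p$ are fixed, for all large $q$ we have
\[
n^{-b}\le q^{-3p}\le\delta/4 .
\]
An estimate within $1+n^{-b}$ then separates the two cases.

In every case $K\ge sb/(4C^2)$, where we read $b=1$ in (i). The reductions take time $O(q^{C'})$ and give $L=O(q^{C'})$, with $C'$ an absolute constant. An algorithm as in (i) or (ii) would therefore decide constraint problems with $K$ variables in time $O(q^{C'}+q^{C'csb})$. For $c=\kappa/(4C^2C')$ and $s_0$ large enough this is $O(q^{\kappa K})$, contrary to Proposition~\ref{p-eth}.

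Statement (iii) follows from (ii) with $b=s$.
\end{proof}

Once the extreme points are known, the cost of $d_{\max}$ is a polynomial whose degree does not depend on $s$. Under ETH no exact method has this property.

\begin{cor}\label{c-vertices}
Assume ETH. There is an absolute constant $c'>0$ such that for every sufficiently large fixed $s$, no deterministic algorithm computes $\Delta$ from the assessments and the list of all extreme points in time $O(\tilde L^{c's})$, where $\tilde L$ is their combined length.
\end{cor}
\begin{proof}
Each extreme point is determined by $s-1$ of the at most $n+s$ inequalities defining $\cset$. The list can thus be produced in time $O(L^{C''s})$ for an absolute constant $C''$. With $c'=c/C''$ and $s\ge\max\{s_0,C''/c\}$, such an algorithm would contradict Theorem~\ref{t-main}(iii).
\end{proof}

\section{Matching algorithms}\label{s-alg}
It remains to show that the exponents in Theorem~\ref{t-main} have the right order. No complexity assumption is used here. Both algorithms list the at most $(n+s)^s$ extreme points, generate a finite set of non-zero gambles $h$, and compute the largest value of $\err(h)/\|h\|$ on this set. By Proposition~\ref{p-basic} this value never exceeds $\Delta$. We take it to be $0$ if the set is empty, and in the proofs we may assume $\Delta>0$.

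\subsection{Exact computation}
\begin{prop}\label{p-exact}
The number $\Delta^2$ can be computed in time $(n+s)^{O(s^2)}L^{O(1)}$.
\end{prop}
\begin{proof}
Take extreme points $E$ and $(P_f)$ attaining \eqref{e-basic}, and let $Q$ be the point of $\conv\{P_f\}$ nearest to $E$. For $h=Q-E$ we have
\[
\err(h)\ge\min_f(P_f-E)\cdot h=\|h\|^2=\Delta\|h\| .
\]
As in the proof of Proposition~\ref{p-ratio}, $Q$ is a convex combination of at most $s-1$ points $P_f$ that lie in the hyperplane through $Q$ orthogonal to $h$. So $Q$ is the orthogonal projection of $E$ onto their affine hull. It suffices to try every $E\in\extp$ and every non-empty set of at most $s-1$ extreme points. This gives at most $|\extp|^s$ rational candidates $h$.
\end{proof}

\subsection{Prescribed accuracy}
We use a result of Awerbuch and Kleinberg \cite{ak} on barycentric spanners. If a compact set $Y$ spans $\RR^s$, then $O(s^2\log s)$ linear optimizations over $Y$ suffice to find $g_1,\dots,g_s\in Y$ such that every point of $Y$ is a linear combination of them with coefficients in $[-2,2]$.

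\begin{prop}\label{p-approx}
For $0<\varepsilon\le1$ with $1/\varepsilon$ an integer, $\Delta$ can be estimated within a factor $1+\varepsilon$ in time $((n+s)/\varepsilon)^{O(s)}L^{O(1)}$.
\end{prop}
\begin{proof}
For each $E\in\extp$, the polytope $Y=N(E)\cap[-1,1]^s$ spans $\RR^s$ and is given by at most $|\extp|+2s$ inequalities. Find $g_1,\dots,g_s\in Y$ as above. The candidates are the non-zero combinations of the $g_i$ whose coefficients are multiples of $\varepsilon/s^2$ in $[-2,2]$. There are $(s/\varepsilon)^{O(s)}$ of them for each $E$.

Let $h$ be a unit gamble with $\err(h)=\Delta$, and take $E$ with $h\in N(E)$. Round the coefficients of $h$ upwards to obtain $h'$. Then $h'-h\in N(E)$ and $\|h'-h\|\le\varepsilon$. Hence $h'\in N(E)$, and $(P-E)\cdot h'\ge(P-E)\cdot h$ for all $P\in\cset$. This gives $\err(h')\ge\Delta$, so $h'$ is a candidate with $\err(h')/\|h'\|\ge\Delta/(1+\varepsilon)$. We return $1+\varepsilon$ times the best value found.
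\end{proof}

The choices $\varepsilon=1$ and $\varepsilon=n^{-b}$ give running times $L^{O(s)}$ and $L^{O(sb)}$. Together with Proposition~\ref{p-exact} and Theorem~\ref{t-main}, this establishes the table in the introduction.

\section{Conclusions}\label{s-con}
On $s\ge3$ states, the worst-case ratio between the normed distance bound and the maximal error is $s-1$. Proposition~\ref{p-approx} reduces this ratio to any constant above $1$ while keeping the exponent of the running time linear in $s$. Under ETH, the order of this exponent cannot be lowered even for an estimate within $2^n$. It also has to grow with the required precision, until it reaches order $s^2$ for the exact value.

These are worst-case statements about relative accuracy. The hard credal sets are very thin, and many of their assessments touch faces of low dimension. The results therefore leave room for methods that work well on typical inputs, or that aim at a coarse absolute accuracy.

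Two cases remain open. The proof of the quadratic exponent uses the roundness of the Euclidean ball, and it does not cover the total variation distance. It also uses gambles with many different values, so it does not cover lower probabilities specified on all events, which were used for the numerical tests in \cite{skulj}. We do not know whether their exact error can be computed in time polynomial in the length of the table of $2^s$ values.

\end{document}
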